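# Mehrotra-type predictor–corrector algorithms can need a number of iterations linear in the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Liu proposed two Mehrotra-type algorithms for sufficient linear complementarity problems. They reduce the complementarity gap by the factor $\exp(L)$ in $\mathcal O((1+\chi)nL)$ iterations, where $\chi$ is the handicap. In place of $\chi$, the algorithms use a ratio $k_a\le 1+4\chi$ measured on the predictor direction. We ask whether a handicap that the predictor never detects can slow them down. For every $n\ge10^4$ and $0\le\chi\le2^{n/8}$ we construct a problem of handicap $\chi$ whose central path is a ray and on which $k_a=1$ at every interior point. From a suitable start in the wide neighborhood, both algorithms need $\Omega((1+\chi)n)$ iterations to halve the gap. If also $\chi\ge Cn$ and $3\le L\le n/4$, a second problem forces $\Omega((1+\chi)nL)$ iterations from a start on the central path. The bounds hold for all step sizes that keep the steps in the neighborhood, and the constants depend only on the parameters of the algorithms.

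*Keywords:* Linear complementarity problem; Interior-point method; Mehrotra-type algorithm; Handicap; Lower bound

## 1. Introduction

Kojima et al. [7] extended interior point methods (IPMs) to linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices, with iteration bounds that grow linearly with the handicap $\chi$. Write $L=\log((x^0)^Ts^0/\epsilon)$, where $(x^0,s^0)$ is the starting point and $\epsilon$ is the required accuracy. The bound $\mathcal O((1+\chi)\sqrt nL)$ can be reached even in the wide neighborhood $\mathcal N^-_\infty(\gamma)$ by higher-order methods [9]. Most implementations, however, follow the predictor–corrector scheme of Mehrotra [11]. Variants of this scheme can take very short steps or fail [3,13], and Salahi et al. [13] introduced a safeguard that yields $\mathcal O(nL)$ iterations for linear programming (LP). Liu, Liu and Liu [8] carried this approach over to sufficient LCPs and obtained two algorithms with the bound $\mathcal O((1+\chi)nL)$.

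The distinctive device in [8] is a number $k_a\in[1,1+4\chi]$. It records how far the current predictor direction is from being monotone, and it damps the negative terms of the corrector. One may suspect that $k_a$, or some other quantity much smaller than $\chi$, governs the algorithms. The sufficient test problems in [8] take 13 iterations whether the handicap parameter is 1, 100 or 1000. Moreover, Ma, Végh and Vladu [10] recently showed that a Newton path-following method reduces the gap by a constant factor in $\mathcal O(\min\{\sqrt n(1+\chi),\,n^{9/8}\sqrt{1+\chi}\})$ iterations. E.-Nagy and Végh [6] gave an algorithm that depends only on the best handicap attainable by rescaling.

This leads to our question: *can a handicap that the predictor never detects slow down the algorithms of [8], and by how much?* We show that it can cost the full factor $(1+\chi)n$. Let $n\ge10^4$ and $0\le\chi\le2^{n/8}$.

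* There is a problem of handicap $\chi$ whose central path is a ray and on which $k_a\equiv1$. From a suitable point of $\mathcal N_\infty^-(\gamma)$, both algorithms need $\Omega((1+\chi)n)$ iterations to halve the gap (Theorem 1 and Corollary 1). The only property of the centering parameter used is a positive lower bound.
* If $\chi\ge Cn$ and $3\le L\le n/4$, there is a problem of handicap $\chi$ on which both algorithms, started on the central path, need $\Omega((1+\chi)nL)$ iterations (Theorem 2 and Corollary 2). In this range the bound of [8] is tight in all three factors at once.

Both results allow any step sizes for which the steps stay in $\mathcal N^-_\infty(\gamma)$. The constants depend only on the parameters of the algorithms. The data are real and the arithmetic is exact.

The closest earlier lower bounds concern LP. Todd and Ye [14] proved that long-step primal–dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [5] bent the central path with many redundant constraints and obtained $\sqrt n$ turns, up to logarithmic factors. Allamigeon et al. [1] obtained exponentially many turns over an enormous range of the gap. For sufficient matrices, the handicap can be exponentially large [4], but this does not bound any iteration count from below. To our knowledge, no lower bound linear in $\chi$ was known for an IPM, and no bound $\Omega(n)$ was known for these algorithms on monotone LCPs.

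Our construction borrows three ideas: the rotations and reflections of Ben-Tal and Nemirovski [2], the triangular matrix of Murty [12], and the repetition of coordinates as in [5]. They make one ratio $x_n/s_n$ oscillate about $V=\sqrt{(1+\chi)n}$ times. Counting oscillations would give only $\Omega(V)$ steps. But a step that changes $\log(x_n/s_n)$ by a small amount $\delta$ also loses a fraction of order $\delta^2$ of the product $x_ns_n$. The neighborhood limits the total loss, and this gives $\Omega(V^2)$ steps.

We write $xs$ for the componentwise product, $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. A superscript $+$ marks a value at the end of a step.

Section 2 recalls the problem and the algorithms. Section 3 constructs the examples and proves the technical lemmas. The lower bounds are established in Section 4, and Section 5 concludes.

## 2. The sufficient linear complementarity problem and Mehrotra-type steps

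For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal LCP is
$$xs=0,\qquad Qx+Rs=b,\qquad (x,s)\ge0 .$$
A point is *feasible* if it satisfies the last two conditions. The pair $(Q,R)$ is a $P_*(\kappa)$-pair if
$$Qu+Rv=0\quad\Longrightarrow\quad(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i\le0}u_iv_i\ge0. \tag{1}$$
The problem is *sufficient* if (1) holds for some $\kappa\ge0$ (see [15]), and the least such $\kappa$ is its *handicap* $\chi$. The Newton systems below are then uniquely solvable [8, Lemma 1]. We fix $\gamma\in(0,1/2]$, put $\mu=x^Ts/n$, and let
$$\mathcal N^-_\infty(\gamma)=\{(x,s)>0:\ Qx+Rs=b,\ xs\ge\gamma\mu e\}.$$

The predictor direction solves
$$Q\Delta x^a+R\Delta s^a=0,\qquad s\Delta x^a+x\Delta s^a=-xs. \tag{2}$$
Let $\mathcal I_+=\{i:\Delta x_i^a\Delta s^a_i>0\}$, which will always be nonempty in our examples, and let $\mathcal I_-$ be its complement. Put
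$$k_a=\max\left\{1,\ \frac{\sum_{i\in\mathcal I_-}|\Delta x^a_i\Delta s^a_i|}{\sum_{i\in\mathcal I_+}\Delta x^a_i\Delta s^a_i}\right\}.$$
Squaring the second equation of (2) gives, as in [8, Lemma 2],
$$\Delta x_i^a\Delta s_i^a\le\frac{x_is_i}4\quad\text{for all }i,\qquad \frac1{k_a}\sum_{i\in\mathcal I_-}|\Delta x^a_i\Delta s^a_i|\le\frac{n\mu}4. \tag{3}$$

We prove our bounds for the following scheme, in which all three parameters are free.

**Admissible step** from $(x,s)\in\mathcal N^-_\infty(\gamma)$.

Step 1. Solve (2). Choose $\alpha_a\in[0,1]$ such that the *predictor point* $(x,s)+\alpha_a(\Delta x^a,\Delta s^a)$ is nonnegative.

Step 2. Set $(\bar\alpha_a)_i=\alpha_a$ on $\mathcal I_+$ and $(\bar\alpha_a)_i=\alpha_a/k_a$ on $\mathcal I_-$. Choose $\sigma\ge0$ and solve
$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=\sigma\mu e-xs-\bar\alpha_a\Delta x^a\Delta s^a. \tag{4}$$

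Step 3. Choose $\alpha>0$ such that the segment from $(x,s)$ to $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)$ lies in $\mathcal N^-_\infty(\gamma)$.

A *run* is the polygonal path formed by finitely many consecutive admissible steps. An initial part of an admissible step is admissible, so a run may be cut at any of its points.

Algorithms 1 and 2 of [8] produce runs. Both take the largest possible $\alpha_a$ and compute
$$\tau=\Big(1-\alpha_a+\alpha_a^2\frac{(\Delta x^a)^T\Delta s^a}{x^Ts}\Big)^3 .$$
Algorithm 1 has $\gamma\le0.4$. It uses $\sigma=\tau$ or $\sigma=\gamma/(1-\gamma)$, and always the latter if $\alpha_a<0.1$. Algorithm 2 uses $\sigma=\min\{\max\{\rho_0,\tau\},\rho_1\}$, where $0<\rho_0<\rho_1\le0.9$ and $\gamma=\rho_0/(1+\rho_0)$. Each algorithm stops only when the iterate or its predictor point has gap at most $\epsilon$, and does so within $\mathcal O((1+\chi)nL)$ iterations [8, Theorems 3 and 6].

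Our first lemma measures the loss caused by changing the ratio $x_i/s_i$. Define
$$h_i=\frac{x_i-s_i}{x_i+s_i},\qquad \delta_i=\frac12\log\frac{x_i^+}{s_i^+}-\frac12\log\frac{x_i}{s_i}.$$

**Lemma 1.** *Along an admissible step each $h_i$ is monotone, and*
$$\sqrt{x_i^+s_i^+}\,\cosh\delta_i=\sqrt{x_is_i}+\alpha\,\frac{s_i\Delta x_i+x_i\Delta s_i}{2\sqrt{x_is_i}}, \tag{5}$$
$$(h_i^+-h_i)^2\le2\log\cosh\delta_i. \tag{6}$$

**Proof.** Along the step, $h_i$ is a quotient of affine functions with positive denominator, so it is monotone. For $u=x_i^+/x_i$ and $v=s_i^+/s_i$ we have $\sqrt{uv}\cosh\delta_i=(u+v)/2$. Multiplying by $\sqrt{x_is_i}$ gives (5).

Next, $h_i=\tanh(\frac12\log(x_i/s_i))$. Among intervals of a given length, $\tanh$ increases most on the one centered at 0. Hence $|h_i^+-h_i|\le2z$, where $z=\tanh(|\delta_i|/2)$. Finally,
$$\log\cosh\delta_i=\log\frac{1+z^2}{1-z^2}\ge2z^2.\qquad\square$$

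## 3. A family of sufficient problems

### 3.1. The construction

From now on $n\ge10^4$ and $0\le\kappa\le2^{n/8}$. Put
$$p=\lfloor n/4\rfloor,\qquad \Lambda=2\sqrt{(1+4\kappa)p},\qquad \varphi_j=\frac{\pi}{2^{j+2}}.$$
Let $m$ be the integer for which $\omega:=\varphi_m$ satisfies $16\le\Lambda\omega<32$. Since $10^4\le\Lambda^2\le5n2^{n/8}$ and $p\ge n/5$, we have
$$2\le m\le\frac n8,\qquad \frac1{\omega^2}\ge\frac{(1+4\kappa)n}{1280}. \tag{7}$$

Let $J$ be an integer with $0\le J\le n/8$. Put $S_0=0$ and $S_j=3^{j-J}\Lambda$ for $1\le j\le J$. We divide the $n$ pairs of variables into three consecutive groups.

* The first group has index set $D=\{1,\dots,n-J-m\}$, so $|D|\ge3n/4$. We fix disjoint sets $A,B\subset D$ of size $p$.
* The next $J$ pairs are denoted by $(\tilde x_j,\tilde s_j)$.
* The last $m$ pairs are denoted by $(\hat x_j,\hat s_j)$. Thus $(\hat x_m,\hat s_m)=(x_n,s_n)$.

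Let $G_j$ be the clockwise rotation of the plane through $\varphi_j$. Define the affine functions
$$t_0=\frac\Lambda p\sum_{i\in B}x_i,\qquad t_j=\tilde x_j+\tilde s_j\quad(1\le j\le J),$$
$$\xi_0=\frac\Lambda p\sum_{i\in A}x_i,\qquad\eta_0=t_J-\frac{S_J}2,\qquad\binom{\xi_j}{\eta_j}=G_j\binom{\xi_{j-1}}{\hat x_j+\hat s_j}\quad(1\le j\le m).$$
The problem $\mathrm P_J$ has the linear equations
$$\begin{aligned}x_i-s_i&=0, && i\in D,\\ \tilde x_j-\tilde s_j&=t_{j-1}-(S_j-S_{j-1}), && 1\le j\le J,\\ \hat x_j-\hat s_j&=\eta_{j-1}, && 1\le j\le m.\end{aligned} \tag{8}$$

For nonnegative numbers,
$$x_i+s_i=|x_i-s_i|+2\min\{x_i,s_i\},\qquad \min\{x_i,s_i\}\le\min\Big\{\sqrt{x_is_i},\ \frac{x_is_i}{|x_i-s_i|}\Big\}. \tag{9}$$
So every pair outside $D$ computes an absolute value approximately. The second group, whose matrix is that of Murty [12] up to signs, turns $t_0$ into a zigzag function. The third group folds the plane $m$ times, as in [2].

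Each equation in (8) expresses $x_i-s_i$ through earlier pairs. By substitution, (8) takes the form $Qx-s=b$ with $Q$ unit lower triangular, and $b=0$ if $J=0$. A positive pair is determined by its difference and its product. Hence for each $w>0$ there is exactly one feasible point with $xs=w$.

**Lemma 2.** *The handicap of $\mathrm P_J$ is $\chi=\kappa$.*

**Proof.** Let $(u,v)$ solve the homogeneous form of (8), and evaluate the linear parts of $t_j,\xi_j,\eta_j$ at $(u,v)$. Since rotations preserve length,
$$4\tilde u_j\tilde v_j=t_j^2-t_{j-1}^2,\qquad 4\hat u_j\hat v_j=(\xi_j^2+\eta_j^2)-(\xi_{j-1}^2+\eta_{j-1}^2).$$
We sum these identities and use $\eta_0=t_J$, the equality $u_i=v_i$ on $D$, and the Cauchy–Schwarz inequality. This gives
$$4\sum_{i\notin D}u_iv_i=\xi_m^2+\eta_m^2-\xi_0^2-t_0^2\ \ge\ -4(1+4\kappa)\sum_{i\in D}u_iv_i .$$
The products on $D$ are nonnegative, so (1) holds.

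Conversely, take $u_i=v_i=1$ on $B$, take $u_i=-v_i=\Lambda/2$ at the first index outside $D$, and set all other entries to zero. This solves the homogeneous equations. The positive products sum to $p$, and the only negative product is $-(1+4\kappa)p$. Hence no smaller parameter satisfies (1). $\square$

### 3.2. Technical lemmas

Let $y=\xi_0/\Lambda$, the mean of $x_i$ over $A$. We call a feasible point *regular* if
$$y>0,\qquad|\eta_0|\le\xi_0,\qquad xs\le4y^2e .$$
Its *angle* is $\psi=\arctan(\eta_0/\xi_0)\in[-\pi/4,\pi/4]$. The numbers $-\pi/4+(4l+1)\omega$, $l\in\mathbb Z$, in this interval are called *test angles*. The next lemma shows that the last pair oscillates as the angle moves.

**Lemma 3.** *At a regular point with $\psi=-\pi/4+(4l+1)\omega$, we have $(-1)^lh_n\ge1/2$.*

**Proof.** Put $\psi_0=\psi$ and $\psi_j=|\psi_{j-1}|-\varphi_j$ for $1\le j<m$. By induction, $|\psi_j|$ is the distance from $(4l+1)\omega$ to the set of odd multiples of $\varphi_j=2^{m-j}\omega$. In particular $\omega\le|\psi_j|\le\pi/4$. Also $|\psi_{m-2}|$ equals $3\omega$ for even $l$ and $\omega$ for odd $l$, so
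$$\psi_{m-1}=(-1)^l\omega .$$

For $i<j$, an odd multiple of $\varphi_i$ is an even multiple of $\varphi_j$. Hence $|\psi_i|+|\psi_j|\ge\varphi_j$. Fix an integer $a\ge0$. Among the indices with $\varphi_j\ge2^{a+1}\omega$, at most one has $|\psi_j|<2^a\omega$, and there are at most $a$ other indices $j<m$. Thus the $(a+2)$nd smallest $|\psi_j|$ is at least $2^a\omega$. It follows that
$$\sum_{j=0}^{m-1}\frac1{|\psi_j|}\le\frac1\omega\Big(1+\sum_{a\ge0}2^{-a}\Big)=\frac3\omega. \tag{10}$$

Let $\lambda=\|(\xi_0,\eta_0)\|$, so that $\lambda\omega\ge16y$, and put
$$\mathrm{err}_j=\|(\xi_j,\eta_j)-\lambda(\cos\psi_j,\sin\psi_j)\| .$$
We claim that $\mathrm{err}_j\le\lambda\omega/8$ for all $j<m$. Whenever this bound holds, the inequality $|\sin\psi_j|\ge0.9|\psi_j|$ shows that $\eta_j$ has the sign of $\psi_j$ and that $|\eta_j|\ge\frac34\lambda|\psi_j|$.

Clearly $\mathrm{err}_0=0$. The map $(\xi,\eta)\mapsto(\xi,|\eta|)$ is nonexpansive, so (9) gives $\mathrm{err}_{i+1}\le\mathrm{err}_i+8y^2/|\eta_i|$. If the claim holds for all $i<j$, then by (10)
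$$\mathrm{err}_j\le\frac{32y^2}{3\lambda}\sum_{i<j}\frac1{|\psi_i|}\le\frac{32y^2}{\lambda\omega}\le\frac{\lambda\omega}8 .$$
This proves the claim.

Therefore $x_n-s_n=\eta_{m-1}$ has sign $(-1)^l$ and modulus at least $12y$. By (9), $x_n+s_n\le|x_n-s_n|+4y$, and the lemma follows. $\square$

**Lemma 4.**

1. *If a line segment consists of regular points, the angles at its ends differ by less than $12\omega$.*
2. *Let a run of $N$ steps consist of regular points. Suppose that it contains $K$ non-overlapping arcs, each with end angles differing by at least $\Theta\ge16\omega$. Then, with the sum taken over the steps,*
$$N\sum\log\cosh\delta_n\ \ge\ \frac{K^2\Theta^2}{128\,\omega^2}.$$

**Proof.** If the first statement failed, $\psi$ would pass three consecutive test angles in order. By Lemma 3, the affine function $x_n-s_n$ would then change sign twice on the segment, which is impossible.

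In the second statement, $\psi$ passes at least $\Theta/(4\omega)-1$ consecutive test angles in order on each arc. By Lemma 3, the variation of $h_n$ on the arc is at least $\Theta/(4\omega)-2\ge\Theta/(8\omega)$. Since $h_n$ is monotone on each step,
$$\sum|h_n^+-h_n|\ge \frac{K\Theta}{8\omega}.$$
The Cauchy–Schwarz inequality and (6) finish the proof. $\square$

It remains to follow the products along a run. We normalize them by setting $q_i=\sqrt{x_is_i}/y$, and we define
$$f_i=\frac{\alpha_a}4x_is_i-(\bar\alpha_a)_i\Delta x_i^a\Delta s^a_i,\qquad \nu=\frac{\alpha\sigma\mu}{2yy^+}\ge0 .$$

**Lemma 5.** *Consider an admissible step for $\mathrm P_J$ from a point with $x_i=y$ for all $i\in A$. Components $x_i$, $i\in D$, that are equal remain equal. We have $f_i=\delta_i=0$ for $i\in D$, and $f_i\le\alpha_an\mu/2$ for every $i$. Moreover,*
$$y^+=\Big(1-\frac{\alpha(4+\alpha_a)}8\Big)y+\frac{\alpha\sigma\mu}{2y}, \tag{11}$$
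$$q_i^+\cosh\delta_i=(1-\nu)q_i+\frac\nu{q_i}+\frac{\alpha f_i}{2yy^+q_i}. \tag{12}$$
*At any point of $\mathcal N_\infty^-(\gamma)$ with $\mu\ge\frac34y^2$, we have $q_i^2\ge\gamma/2$. If the step starts at such a point and $\nu\le\sqrt\gamma/3$, then*
$$(1-\nu)q_i+\frac{\nu}{q_i}\le1+(1-\nu)\max\{q_i-1,0\}. \tag{13}$$

**Proof.** The $i$th right-hand side in (4) equals $\sigma\mu-(1+\alpha_a/4)x_is_i+f_i$. For $i\in D$, equations (2) and (8) give $\Delta x_i^a=\Delta s_i^a=-x_i/2$. Thus $i\in\mathcal I_+$ and $f_i=0$. Also $\Delta x_i=\Delta s_i$. This gives the statements about $D$ and formula (11).

The bound on $f_i$ follows from (3) and $x_is_i\le n\mu$. By (11), $(1-\alpha(4+\alpha_a)/8)\,y=(1-\nu)y^+$. Dividing (5) by $y^+$ now gives (12).

In the neighborhood, $q_i^2\ge\gamma\mu/y^2$, which gives the lower bound on $q_i$. Inequality (13) is clear for $q_i\ge1$. For $q_i<1$,
$$(1-\nu)q_i+\frac\nu{q_i}-1=(1-q_i)\Big(\frac{\nu(1+q_i)}{q_i}-1\Big)\le0,$$
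because $2\nu/q_i\le2\sqrt2/3<1$. $\square$

## 4. Lower bounds on the iteration complexity

### 4.1. A handicap that the predictor does not detect

We begin with $\mathrm P_0$. Let $(x^0,s^0)$ be its feasible point with $x_i^0s_i^0=9/16$ for $i\in B$ and $x_i^0s^0_i=1$ otherwise. This point lies in $\mathcal N^-_\infty(\gamma)$, since $\gamma\le1/2$.

**Lemma 6.** *The central path of $\mathrm P_0$ is a ray. At every strictly feasible point,*
$$(\Delta x^a,\Delta s^a)=-\tfrac12(x,s),\qquad\mathcal I_-=\emptyset,\qquad k_a=1,\qquad f_1=\dots=f_n=0.$$
*The largest possible $\alpha_a$ is $1$, and it gives $\tau=1/64$.*

**Proof.** Since $b=0$, the central point with parameter $\mu$ is $\sqrt\mu$ times the one with parameter 1. For the same reason, $-\frac12(x,s)$ solves (2). Then $\Delta x^a\Delta s^a=xs/4$, and the other statements follow. $\square$

The predictor therefore leaves the angle unchanged. The centering term moves it, and this gives our first main result.

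**Theorem 1.** *Let $n\ge10^4$, $0\le\kappa\le2^{n/8}$, $\gamma\in(0,1/2]$ and $\rho_0>0$. Consider a run for $\mathrm P_0$ from $(x^0,s^0)$ with $\sigma\ge\rho_0$ in every step. If its final gap is at most $(x^0)^Ts^0/2$, then its number of steps satisfies*
$$N\ge10^{-9}\,\gamma\min\{\rho_0^2,\gamma\}\,(1+\kappa)n .$$

**Proof.** By Lemma 5, along the run $x_i=y$ on $D\setminus B$ and $x_i=ry$ on $B$, for a continuous function $r$. Initially $y=1$ and $r=3/4$. For $i\in B$, equation (12) reads
$$r^+=r+\nu\Big(\frac1r-r\Big).$$

Put $d=\min\{\rho_0,\sqrt\gamma\}/30$. Cut the run at the first point where $r=3/4+d$, if there is one. On the resulting run $r\le4/5$, so $1/r-r\ge9/20$. Hence $r$ is nondecreasing and
$$\sum\nu\le3d\le\frac{\sqrt\gamma}{10}. \tag{14}$$
The bound $\nu\le3d$ also holds for an initial part of a step. Since $|D|\ge7n/8$ and $r\ge3/4$,
$$\mu\ge\Big(\frac78-\frac7{16}\cdot\frac14\Big)y^2\ge\frac34y^2 .$$
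By (12), (13) and Lemma 6, the initial inequalities $q_i\le1$ persist at all points of this run. These points are therefore regular, with $\psi=\arctan r$.

We next show that $r$ does reach $3/4+d$. From (11) and the definition of $\nu$,
$$\log\frac y{y^+}\le\frac{y-y^+}{y^+}\le\frac{5\alpha y}{8y^+}\le\frac{5\nu}{3\rho_0}.$$
By (14), at the last point $\log(1/y)\le5d/\rho_0\le1/6$. There $\mu\ge\frac34\exp(-1/3)>1/2$, whereas initially $\mu\le1$. So the gap has not yet been halved, and the cut must have taken place.

On the cut run the angle increases by $\arctan(3/4+d)-\arctan(3/4)\ge d/2$. By (12),
$$\log\cosh\delta_n\le\log\frac{q_n}{q_n^+}+\frac{\nu}{q_n^2}.$$
Initially $q_n=1$, and always $q_n^2\ge\gamma/2$. Summing and using (14), we get
$$\sum\log\cosh\delta_n\le\frac12\log\frac2\gamma+\frac{6d}\gamma\le\frac1\gamma .$$

If $d\ge32\omega$, Lemma 4 with $K=1$ and $\Theta=d/2$ gives
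$$N\ge\frac{\gamma d^2}{512\,\omega^2}.$$
If $d<32\omega$, this inequality still holds, because its right-hand side is less than $2\gamma\le1$. The theorem now follows from (7). $\square$

**Corollary 1.** *Let $n\ge10^4$ and $0\le\chi\le2^{n/8}$. There is a problem of handicap $\chi$, with a straight central path and $k_a\equiv1$, and a starting point in $\mathcal N^-_\infty(\gamma)$, for which Algorithms 1 and 2 of [8] need $\Omega((1+\chi)n)$ iterations to halve the gap. With $\epsilon=(x^0)^Ts^0/8$, they stop after $\Theta((1+\chi)n)$ iterations.*

**Proof.** Take $\mathrm P_0$ with $\kappa=\chi$. By Lemma 6, Algorithm 1 has $\sigma\ge\min\{1/64,\gamma\}$. Algorithm 2 has $\sigma\ge\rho_0$. So Theorem 1 applies to both. The predictor point has one quarter of the current gap, and hence with this $\epsilon$ neither algorithm stops before the gap is halved. The upper bound is that of [8]. $\square$

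**Remark 1.** (i) The lower bound on $\sigma$ cannot be omitted from Theorem 1. The choice $\sigma=\alpha_a=0$, $\alpha=1$ is admissible for $\mathrm P_0$ and divides the gap by 4 in every step. On this problem the compulsory centering causes the whole delay.

(ii) By Lemma 6, Mehrotra's original direction and centering parameter on $\mathrm P_0$ are given by (4) with $\alpha_a=1$ and $\sigma=1/64$. Theorem 1 thus covers them too, when a common primal–dual step is confined to $\mathcal N_\infty^-(\gamma)$.

### 4.2. A problem that attains the whole bound

We now use the second group of variables to move the angle back and forth as the gap decreases. The predictor sees this motion, so the corrector could compensate for the losses. We show that it is too weak to do so when $\kappa$ is a large multiple of $n$.

Fix $0\le\rho_0\le\rho_1<1$ and $3\le L\le n/4$. With the convention $1/0=\infty$, put
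$$K=\lfloor L/3\rfloor,\quad J=K+2,\quad\theta=\frac{1-\rho_1}6,\quad M=\min\Big\{L,\frac1{\rho_0}\Big\},\quad g=\frac{240\,\omega n}{\sqrt\gamma}.$$
Then $J\le n/8$ and $M\ge1$. Throughout this subsection we assume that
$$\frac{5\cdot10^6}{\gamma\theta^4}\,M^2n\le\kappa\le2^{n/8}. \tag{15}$$
By (7), $\omega\le18/\sqrt{\kappa n}$. Hence (15) implies
$$gM\le2\theta^2,\qquad\omega\le\frac{\theta^2\sqrt\gamma}{120\,n},\qquad\Lambda\ge16n. \tag{16}$$

Let $\mathcal G$ be the set of feasible points of $\mathrm P_J$ with
$$x_i=y\quad(i\in D),\qquad3^{1-J}\le y\le1,\qquad xs\le4y^2e .$$
On $\mathcal G$ we have $t_0=\xi_0=\Lambda y\in[S_1,S_J]$. Define the continuous zigzag function
$$\zeta(t)=(-1)^{J-l}\Big(\frac{S_l}2-t\Big)\qquad\text{for }S_{l-1}\le t\le S_l,\quad 2\le l\le J .$$
The quotient $\zeta(t)/t$ lies in $[-\frac12,\frac12]$, and takes the values $\pm\frac12$ alternately at $S_1,\dots,S_J$.

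**Lemma 7.** *Every point of $\mathcal G$ is regular and satisfies*
$$\Big|\psi-\arctan\frac{\zeta(t_0)}{t_0}\Big|\le\omega. \tag{17}$$
*Along a line segment contained in $\mathcal G$, $\log y$ changes by at most $112\omega$.*

**Proof.** Put $\bar t_0=t_0$ and $\bar t_j=|\bar t_{j-1}-(S_j-S_{j-1})|$. Let $S_{l-1}\le t_0\le S_l$ with $l\ge2$. Then $\bar t_j=t_0-S_j$ for $j<l$, and $\bar t_l=S_l-t_0\le\frac23S_l$. For $j>l$, induction gives
$$\bar t_j=2S_{j-1}-\bar t_{j-1}\in\big[\tfrac43S_{j-1},\,2S_{j-1}\big].$$
Consequently $\bar t_j\ge\frac23t_0$ unless $j\in\{l-1,l\}$. As a function of $t_0$, the quantity $\bar t_J$ has slope $-(-1)^{J-l}$ on $[S_{l-1},S_l]$ and vanishes at $S_J$. Thus $\bar t_J-S_J/2=\zeta(t_0)$.

By (8) and (9),
$$|t_j-\bar t_j|\le|t_{j-1}-\bar t_{j-1}|+2\min\{\tilde x_j,\tilde s_j\}.$$
The last term is at most $4y$, so all these errors are at most $4Jy\le t_0/6$. For $j\notin\{l-1,l\}$ it follows that $|\tilde x_j-\tilde s_j|\ge t_0/2$. By (9), the last term is then at most $16y/\Lambda$. Hence
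$$|\eta_0-\zeta(t_0)|\le8y+\frac{16Jy}\Lambda\le9y\le\omega t_0 .$$
This proves regularity and (17).

Suppose that $\log y$ changes by more than $112\omega$ on a segment in $\mathcal G$. Since $112\omega<\log3$, there is a subsegment on which $\log t_0$ changes by $56\omega$ while $t_0$ stays in one interval $[S_{l-1},S_l]$. There the derivative of $\zeta(t)/t$ with respect to $\log t$ has constant sign and modulus $S_l/(2t)\ge1/2$. So $\arctan(\zeta(t_0)/t_0)$ changes by at least $14\omega$. By (17), $\psi$ changes by at least $12\omega$, contrary to Lemma 4. $\square$

We start from the central point of $\mathrm P_J$ with $xs=e$ and consider runs with the property
$$\rho_0\le\sigma\le\rho_1\quad\text{in every step with }\alpha_a<0.1. \tag{18}$$
By Lemma 5, $x_i=y$ for all $i\in D$ along such a run, and so $\mu\ge\frac34y^2$.

**Lemma 8.** *Suppose that $y\ge3^{-K}$ along such a run. Then the run lies in $\mathcal G$, and at each iterate every possible $\alpha_a$ is less than $0.1$. Each step satisfies*
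$$\theta\alpha\le\log\frac y{y^+},\qquad\nu\le\alpha,\qquad\frac{\alpha f_i}{2yy^+q_i}\le g\alpha\quad\text{for all }i. \tag{19}$$

**Proof.** Let $E=\max_iq_i-1\ge0$. We prove by induction over the steps that, at every point of the run,
$$y\le1,\qquad E\le g\min\Big\{\frac3{\rho_0},\ \frac1\theta\log\frac1y\Big\}. \tag{20}$$
This is true at the start. We have $\log(1/y)\le K\log3\le L/2$ and $3\le1/(2\theta)$. So (20) and (16) imply $E\le gM/(2\theta)\le\theta$. In particular, a point of the run satisfying (20) lies in $\mathcal G$.

Let (20) hold at an iterate. A predictor step of length $a\le\alpha_a$ multiplies $y$ by $1-a/2\ge1/2$. By (3), it multiplies each product by at most $(1-a/2)^2$. The segment to the predictor point therefore lies in $\mathcal G$, and Lemma 7 gives
$$\alpha_a\le-2\log(1-\alpha_a/2)\le224\omega<0.1 .$$
By (18), the next step has $\rho_0\le\sigma\le\rho_1$. Since $\mu\le(1+\theta)^2y^2\le(1+3\theta)y^2\le\frac32y^2$, we obtain
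$$\sigma\mu\le(1-3\theta)y^2,\qquad f_i\le112\,\omega n\mu\le168\,\omega ny^2 .$$

Consider first any initial part of this step whose length $\alpha$ is at most $\sqrt\gamma/3$. By (11),
$$\frac y2\le y^+\le(1-\theta\alpha)y,\qquad\text{and hence}\qquad\frac{\rho_0\alpha}3\le\nu\le\alpha .$$
As $q_i\ge\sqrt{\gamma/2}$ and $168\sqrt2<240$, all of (19) holds for this part. Then (12) and (13) yield
$$E^+\le\Big(1-\frac{\rho_0\alpha}3\Big)E+g\alpha .$$
Together with $\theta\alpha\le\log(y/y^+)$, this preserves both bounds on $E$ in (20).

Every such initial part thus lies in $\mathcal G$. By Lemma 7 and (16), its length satisfies $\theta\alpha\le112\omega<\theta\sqrt\gamma/3$. So no initial part has length exactly $\sqrt\gamma/3$. The whole step is therefore shorter than $\sqrt\gamma/3$, and the argument above applies to it. $\square$

We can now prove the second main result.

**Theorem 2.** *Let $n\ge10^4$, $\gamma\in(0,1/2]$, $0\le\rho_0\le\rho_1<1$ and $3\le L\le n/4$, and let $\kappa$ satisfy (15). Consider a run for $\mathrm P_J$ from the central point with $xs=e$ that satisfies (18). If its last iterate, or a predictor point of that iterate, has gap at most $n\exp(-L)$, then its number of steps satisfies*
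$$N\ge10^{-8}\,\gamma(1-\rho_1)\,(1+\kappa)\,nL .$$

**Proof.** Suppose that $y>3^{-K}$ along the whole run. By Lemma 8, the last iterate and its predictor points have gap at least
$$\tfrac34n(0.95)^2\,9^{-K}>n\exp(-3K)\ge n\exp(-L),$$
a contradiction. So we may cut the run at the first point with $y=3^{-K}$ and apply Lemma 8.

On the cut run $y$ decreases from 1 to $3^{-K}$. The points with $y=3^{-l}$, $0\le l\le K$, divide it into $K$ arcs. By (17), the end angles of each arc differ by at least $2\arctan\frac12-2\omega\ge0.9$.

By (12), (19) and $q_n^2\ge\gamma/2$,
$$\log\cosh\delta_n\le\log\frac{q_n}{q_n^+}+\frac\nu{q_n^2}+\frac{g\alpha}{q_n}\le\log\frac{q_n}{q_n^+}+\frac{3\alpha}\gamma .$$
Also (19) gives $\sum\alpha\le(K\log3)/\theta\le L/(2\theta)$. Hence
$$\sum\log\cosh\delta_n\le\frac12\log\frac2\gamma+\frac{3L}{2\gamma\theta}\le\frac{2L}{\gamma\theta}.$$
Lemma 4 with $\Theta=0.9$, the inequality $K\ge L/6$, and (7) now give
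$$N\ge\frac{0.81K^2}{128\,\omega^2}\cdot\frac{\gamma\theta}{2L}\ge10^{-8}\gamma(1-\rho_1)(1+\kappa)nL .\qquad\square$$

**Corollary 2.** *For each of Algorithms 1 and 2 of [8] there is a constant $C$, depending only on its parameters, with the following property. If $n\ge10^4$, $Cn\le\chi\le2^{n/8}$ and $3\le L\le n/4$, then its worst-case number of iterations over problems of dimension $n$ and handicap $\chi$ is*
$$\Theta\big((1+\chi)nL\big),\qquad L=\log\frac{(x^0)^Ts^0}\epsilon,$$
*even for starting points on the central path.*

**Proof.** Algorithm 1 satisfies (18) with $\rho_0=\rho_1=\gamma/(1-\gamma)\le2/3$. Algorithm 2 satisfies it with its own $\rho_0$ and $\rho_1$. In both cases $M\le1/\rho_0$, so (15) holds with $\kappa=\chi$ for a suitable $C$. Lemma 2 and Theorem 2 give the lower bound, and [8] gives the upper bound. $\square$

**Remark 2.** (i) Theorem 2 allows $\rho_0=0$. Once $\kappa$ exceeds a constant multiple of $nL^2$, the restriction $\sigma\le\rho_1$ alone forces the bound.

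(ii) In Theorem 2 we may divide $x_i$ by $x_i^0$ and $s_i$ by $s_i^0$. This changes neither the products, nor the handicap, nor the iteration counts. The example then has the format of the tests in [8], namely $R=-I$, $b=Qe-e$ and the starting point $(e,e)$.

(iii) The matrices of all the problems $\mathrm P_J$ are unit triangular. The problems can be solved by substitution, and a row scaling makes them monotone [6]. Our lower bounds are therefore statements about the algorithms. They also show that $\chi$ cannot be replaced by the optimized handicap of [6] in the bounds of [8].

## 5. Conclusions

The linear dependence on the handicap in [8] is a property of the two algorithms and cannot be removed by a better analysis. For $n\ge10^4$ and $0\le\chi\le2^{n/8}$, they can need $\Omega((1+\chi)n)$ iterations to halve the gap, although the central path is straight and $k_a\equiv1$. If moreover $\chi\ge Cn$ and $3\le L\le n/4$, their worst-case complexity is $\Theta((1+\chi)nL)$. In particular, the square-root dependence proved in [10] for another IPM does not extend to them under any step-size rule that stays in $\mathcal N^-_\infty(\gamma)$.

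We have not shown that the factor $L$ must multiply $(1+\chi)n$ when $\chi$ is much smaller than $n$. This remains open for these algorithms even on monotone problems. Our example with $\chi=0$ is a monotone LCP and not an LP. Finally, the constants have not been optimized, and they say nothing about problems of the size tested in [8].
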